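# The Minimal Embedding Dimension for Stochastic Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from two overlapping classes can become linearly separable once they are embedded in a feature space of high dimension. Exact thresholds for this transition are known for particular random embeddings. This paper determines the smallest dimension that *any* embedding can achieve.

For $N$ and $M$ samples from arbitrary atomless distributions with densities $p_X$ and $p_Y$, the minimal dimension is $H+O(\sqrt H)$, where
$$H=\int \frac{2\,Np_X\cdot Mp_Y}{Np_X+Mp_Y}.$$
Per sample, this is the asymptotic error of the nearest-neighbor rule. The optimum is attained by an embedding whose image lies on a curve.

The formula rests on two results:

1. We prove an upper bound theorem for polytopes whose vertices carry unequal weights, using an identity in characteristic two.
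2. We extend Cover's theorem from fair labels to arbitrary independent labels. For every point set, separating $\{0,1\}$-valued labels requires, to leading order, a dimension of twice their total variance, and this bound is attained.

The second result also gives a sharp design-free condition for the existence of the logistic maximum likelihood estimate.

## 1 Introduction

High-dimensional embeddings let a linear readout do the work of a nonlinear classifier. The classical exact statement of this blessing of dimensionality is due to Cover [8]. If $L$ points in general position receive fair random labels, they become linearly separable when the dimension passes $L/2$. This holds for every embedding, but fair labels describe two classes with the same distribution and the same frequency.

The stochastic separation theorems of Gorban and Tyukin [11] separate one sample from the rest of its dataset. In neuroscience, the objects to be separated are the manifolds traced by different categories [10], and Chung, Lee and Sompolinsky [6] computed the capacity for randomly labelled manifolds. Häberle and Bölcskei [12] extended Cover's counting of dichotomies to low-dimensional data.

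For labels that depend on the data, Candès and Sur [5] found the separability threshold for Gaussian features, and Kuchelmeister [18] studied it in finite samples. The threshold has been extended to elliptical features [25] and to independent and random features [21]. Gaussian predictions can fail for other data [19]. Each of these results fixes a model for the features.

Zhang [29] sought a separation theory for two general embedding manifolds. That paper proposes low intrinsic dimension as a mechanism for separability, and lists the minimal embedding dimension as an open direction. Its hypotheses of distinct means and bounded total variance do not give the arbitrary accuracy asserted in its Theorem 4. Indeed, let $X$ and $Y$ be independent Gaussian vectors with covariance $\operatorname{diag}(2^{-i})$ and means differing by $e_1$. Then $\mathbb P(w^\top X>w^\top Y)<0.85$ for every direction in every dimension. No embedding removes the overlap of two populations. We therefore pose the question for the datasets: *what is the least $n$ for which some embedding into $\mathbb R^n$, chosen before sampling, makes them linearly separable with high probability?*

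Leave-one-out and compression arguments [4, 13] show that $n$ must be at least about the sample size times the Bayes error. This cannot be improved for general classes of VC dimension $n$, as shown by the classifiers that differ from the Bayes rule at no more than $n$ points. We prove that for linear readouts the exact answer is given by the nearest-neighbor error of Cover and Hart [9] (Theorem 3). No independence of coordinates, smoothness or moment condition is assumed. Moreover, one sequence of embeddings is asymptotically optimal for all pairs of classes (Theorem 4).

The construction is simple. We place the data on the moment curve, where the required dimension is the number of label changes. This is the runs statistic of Wald and Wolfowitz [28], whose limit is classical; see also [14]. The main work is to show that no other embedding does better.

When all labels are equally noisy, this reduces to McMullen's upper bound theorem [20]. That case is close to work of Clarkson and Shor [7], Wagner and Welzl [27], and Wagner [26]. For two general classes the noise varies from point to point, and face numbers no longer determine the relevant probability. We follow Stanley's approach [24] through the face ring, with linear forms adapted to the noise levels.

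The use of linear independence over squares in characteristic two is due to Papadakis and Petrotou [23]; see also [2] and Oba's multigraded version [22]. Connections between face rings and embedding obstructions were proposed by Kalai and Sarkaria [15] and developed in [1, 16]. We prove the identity that we need directly in the appendix.

## 2 Face Probabilities of Embedded Samples

Labelled points are *linearly separable* if some affine function is positive on one class and negative on the other. Vectors in $\mathbb R^k$ are in *general position* if any $k$ or fewer are linearly independent. Points $z_i$ are in general position if the vectors $(1,z_i)$ are. We write $\gamma_n(t)=(t,\dots,t^n)$ for the moment curve. Distinct points on this curve are separable exactly when their labels, read in order, change at most $n$ times.

Let $v_1,\dots,v_L\in\mathbb R^k$ be in general position. Let $y_i\in\{\pm1\}$ be independent, with $\mathbb P(y_i=-1)=\eta_i\le 1/2$. For disjoint index sets $Z$ and $U\ne\emptyset$, put $\chi(Z,U)=1$ if some $w$ satisfies
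$$w^\top v_i=0\quad(i\in Z),\qquad w^\top v_i>0\quad(i\in U),$$
and put $\chi(Z,U)=0$ otherwise. Also put $\chi(Z,\emptyset)=1-(-1)^{\max(k-|Z|,0)}$.

**Lemma 1.** *Independently for each $i$, place $i$ in $Z$ with probability $\eta_i$, place it in $U$ with probability $1-2\eta_i$, and discard it with probability $\eta_i$. Then*
$$\mathbb P\big(\exists w:\ y_iw^\top v_i>0\ \text{for all } i\big)=\mathbb E\,\chi(Z,U).\tag{1}$$

**Proof.** Extend $\chi$ to systems that also contain constraints $w^\top v_i<0$. It is the indicator of feasibility whenever a strict inequality is present. Fix the constraints on all indices except $i$. Let $\chi_+,\chi_-,\chi_0,\chi_*$ be the values when $w^\top v_i$ is required to be positive, negative, zero, or is unconstrained. We claim Cover's recursion
$$\chi_++\chi_-=\chi_0+\chi_*.$$

Suppose first that the fixed system contains a strict inequality. If it is infeasible, all four terms vanish. Otherwise it has at most $k-1$ equations, and its solutions form an open convex subset of a subspace on which $w^\top v_i$ is not identically zero. This set meets $v_i^\perp$ exactly when it meets both sides of $v_i^\perp$, which gives the recursion. If the fixed system consists only of equations, both sides equal $2$ when there are fewer than $k$ equations, and $0$ otherwise.

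It follows that
$$(1-\eta_i)\chi_++\eta_i\chi_-=(1-2\eta_i)\chi_++\eta_i\chi_0+\eta_i\chi_*.$$
Apply this to each index in turn. $\square$

Let $V=Z\cup U$ be the retained set. Given $V$, each $i\in V$ belongs to $Z$ independently with probability
$$q_i=\frac{\eta_i}{1-\eta_i}.$$
Put $\Delta_V=\{F\subsetneq V:\chi(F,V\setminus F)=1\}$. If $|V|>k$, then $\chi(V,\emptyset)=0$, so
$$\mathbb E[\chi(Z,U)\mid V]=\mathbb P(Z\in\Delta_V\mid V).\tag{2}$$
Any $F\in\Delta_V$ indexes at most $k-1$ vectors, and these are independent. Its vector $w$ can therefore be perturbed to be positive on all of $V$. Hence, if $\Delta_V$ has any member, positive rescaling places the $v_i$, $i\in V$, in an affine hyperplane. They become points in general position in $\mathbb R^{k-1}$, and $\Delta_V$ is the *boundary complex* of their convex hull. This is the family of vertex sets of proper faces, including the empty set.

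**Proposition 1 (Equal Noise).** *Take any $L$ labelled points in $\mathbb R^n$ and flip each label independently with probability $\eta\le1/2$. The probability of separability is at most the probability that $L$ independent Bernoulli$(\eta)$ variables change value at most $n$ times.*

**Proof.** Let $v_i$ be $(1,z_i)$ multiplied by its original label. A small perturbation puts the $v_i$ in general position and preserves every feasible sign pattern. Apply (1) with $k=n+1$. Sets with $|V|\le k$ contribute the same amount for every configuration. For $|V|>k$, the probability (2) is a nonnegative combination of face numbers. By the upper bound theorem [20], the convex hull of $|V|$ points on $\gamma_n$ maximizes every face number among $n$-polytopes with at most $|V|$ vertices. Thus (1) is maximized by $v_i=(1,\gamma_n(i))$. $\square$

For unequal noise, faces of the same size have different probabilities. The next theorem handles this case.

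**Theorem 1 (Weighted Upper Bound Theorem).** *Let $j\ge2$ and $L\ge 2j$. Let $\Delta$ be the boundary complex of the convex hull of $L$ points in general position in $\mathbb R^{2j-2}$. Let $Z$ contain each $i$ independently with probability $q_i$, where $1>q_1\ge\dots\ge q_L\ge0$. Let $G_i$ be independent, with $\mathbb P(G_i=g)=(1-q_i)q_i^g$ for $g\ge 0$. Then, for every index set $\Theta=\{a_1<\dots<a_{2j}\}$,*
$$\mathbb P(Z\in\Delta)\le\mathbb P\Big(\exists\,t\in\{1,\dots,j\}:\ \sum_{i>a_{2t},\ i\notin\Theta}G_i\le j-t\Big).\tag{3}$$

**Proof.** Take independent indeterminates $\theta_{ai}$ for $a\in\Theta$ and $i\ge a$, and set $\theta_{ai}=0$ for $i<a$. Let $\mathbb K$ be the field of rational functions in these indeterminates over $\mathbb F_2$. In $\mathbb K[\xi_1,\dots,\xi_L]$, define linear forms and an ideal by
$$\theta_a=\sum_{i\ge a}\theta_{ai}\xi_i\quad(a\in\Theta),\qquad J=\prod_{t=1}^j\big(\xi_i:\ i\ge a_{2t}\big).$$
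Let $(\theta)$ be the ideal generated by the $\theta_a$. Let $I$ be the ideal spanned by the monomials whose support is not in $\Delta$.

*Step 1: $J\subseteq I+(\theta)$.* Let $\omega$ be a linear functional on forms of degree $j$ that vanishes on $I+(\theta)$ in that degree. Two disjoint $j$-sets *cross* if the convex hulls of their points meet. A map $\varphi:\Theta\to\{1,\dots,L\}$ is *even* if all its fibers have even size. Write $\xi^F=\prod_{i\in F}\xi_i$ and $\xi^{\varphi/2}=\prod_i\xi_i^{|\varphi^{-1}(i)|/2}$. Let $\theta_S$ be the submatrix of $(\theta_{ai})$ with column set $S$. Lemma 2 in the appendix gives
$$\sum_{\{F,F'\}\text{ crossing}}\omega(\xi^F)\,\omega(\xi^{F'})\det\theta_{F\cup F'}=\sum_{\varphi\text{ even}}\omega(\xi^{\varphi/2})^2\prod_{a\in\Theta}\theta_{a\varphi(a)}.\tag{4}$$

A face crosses no disjoint set, so the left side vanishes. On the right, the nonzero products $\prod_a\theta_{a\varphi(a)}$ are distinct squarefree monomials in the indeterminates. Such monomials are linearly independent over the subfield of squares of $\mathbb K$. Therefore $\omega(\xi^{\varphi/2})=0$ for every even $\varphi$ with $\varphi(a)\ge a$ for all $a$.

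A generator $\xi_{i_1}\cdots\xi_{i_j}$ of $J$, with $i_t\ge a_{2t}$, arises from $\varphi(a_{2t-1})=\varphi(a_{2t})=i_t$. It is killed by every such $\omega$, so it lies in $I+(\theta)$.

*Step 2: a spanning set.* Let $A=\mathbb K[\xi]/I$. For an exponent vector $g$, put
$$m_g=\prod_{a\in\Theta}\theta_a^{g_a}\prod_{i\notin\Theta}\xi_i^{g_i},\qquad \Gamma=\Big\{g:\ \prod_{i\notin\Theta}\xi_i^{g_i}\notin J\Big\}.$$
By triangularity, the $\theta_a$ and the $\xi_i$ with $i\notin\Theta$ form a basis of the linear forms. By Step 1, $A/(\theta)$ is spanned by the monomials in these $\xi_i$ that lie outside $J$. Induction on the degree shows that $\{m_g:g\in\Gamma\}$ spans $A$.

*Step 3: comparison of weights.* The monomials $\xi^b$ with support in $\Delta$ form a basis of $A$. In each degree, choose a second basis from the $m_g$ with $g\in\Gamma$. The determinant of the transition matrix has a nonzero term. This gives an injection $b\mapsto g(b)\in\Gamma$ such that $\xi^b$ occurs in $m_{g(b)}$.

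The form $\theta_a$ involves only variables with $q_i\le q_a$. Hence $q^b\le q^{g(b)}$, where $q^b=\prod_i q_i^{b_i}$. Summing and multiplying by $\prod_i(1-q_i)$ gives
$$\mathbb P(\operatorname{supp}G\in\Delta)\le\mathbb P(G\in\Gamma).$$
The support of $G$ has the law of $Z$. A monomial belongs to $J$ exactly when, for every $t$, its degree in the variables $\xi_i$ with $i\ge a_{2t}$ is at least $j-t+1$. Thus $\{G\in\Gamma\}$ is the event in (3). $\square$

For equal weights one takes $\Theta=\{1,\dots,2j\}$. For unequal weights, the freedom to choose $\Theta$ lets us divide the available dimensions among the points according to their noise levels.

## 3 Stochastic Separability and the Minimal Embedding Dimension

We first treat fixed points with independent labels, and then two random datasets.

**Theorem 2 (Separability of Independent Labels).** *Let $y_1,\dots,y_L\in\{\pm1\}$ be independent, with $\pi_i=\mathbb P(y_i=1)$. Put*
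$$R=2\sum_{i=1}^L\pi_i(1-\pi_i),$$
*and let $n\ge1$ and $s>0$.*

*(i) If $n\le R-3-s$, then for all points $z_1,\dots,z_L\in\mathbb R^n$,*
$$\mathbb P(\text{separable})\le3\exp\Big(-\frac{s^2}{18R}\Big).$$

*(ii) If $n\ge R+1+s$, and distinct points are placed on $\gamma_n$ in order of increasing $\pi_i$, then*
$$\mathbb P(\text{separable})\ge1-\exp\Big(-\frac{s^2}{4(R+1+s)}\Big).$$

**Proof.** (i) Put $\eta_i=\min(\pi_i,1-\pi_i)$, and let $v_i$ be $(1,z_i)$ multiplied by the more likely label. By continuity we may assume that all $\eta_i<1/2$. Order the indices so that $\eta_i$ is nonincreasing. Choose $j$ with $k=2j-1\in\{n+1,n+2\}$, so that $j\ge2$ and $2j\le R-s$. Regard the $v_i$ as vectors in $\mathbb R^k$ and perturb them into general position, preserving every feasible sign pattern. By Lemma 1, it suffices to bound $\mathbb E\chi(Z,U)$.

We choose $\Theta$ at random. Put
$$u=\exp\Big(\frac{2s}{9R}\Big),\qquad \rho_i=\frac{\eta_i(u+1)}{u(u+q_i)}.$$
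We have $1+q_i=1/(1-\eta_i)$. The inequalities $2\sqrt u\le u+1\le2u$ and $1+q_i\le u+q_i\le u(1+q_i)$ therefore give
$$2\eta_i(1-\eta_i)\,u^{-3/2}\le\rho_i\le2\eta_i(1-\eta_i).\tag{5}$$
Mark each $i\in V$ independently with probability $\rho_i/(1-\eta_i)\le 1$, and let $\Lambda$ be the marked set. Unconditionally, the indices are marked independently with probabilities $\rho_i$. By (5), $R-s/3\le\mathbb E|\Lambda|\le R$. Chernoff's inequality gives
$$\mathbb P\big(|\Lambda|\le R-2s/3\big)\le e^{-s^2/(18R)}.\tag{6}$$

Take independent variables $G_i$ as in Theorem 1, and define
$$d_i=\begin{cases}1,&i\in\Lambda,\\-2G_i,&i\in V\setminus\Lambda,\\0,&i\notin V,\end{cases}\qquad S_m=\sum_{i>m}d_i.$$
The number $\beta_i=\mathbb Eu^{-2G_i}=u^2(1-q_i)/(u^2-q_i)$ satisfies
$$1-\beta_i=\frac{q_i(u^2-1)}{u^2-q_i},\qquad u-\beta_i=\frac{u(u-1)(u+q_i)}{u^2-q_i}.$$
Hence $\rho_i(u-\beta_i)=(1-\eta_i)(1-\beta_i)$, which says that
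$$\mathbb Eu^{d_i}=\eta_i+\rho_iu+(1-\eta_i-\rho_i)\beta_i=1.$$
So $u^{S_m}$ is a nonnegative martingale of mean one as $m$ decreases from $L$. The maximal inequality gives
$$\mathbb P\big(\max_mS_m\ge s/3\big)\le u^{-s/3}=e^{-2s^2/(27R)}.\tag{7}$$

Now condition on $V$ and $\Lambda$, and suppose that $|\Lambda|>R-2s/3$. Then $|\Lambda|-2j>s/3$, and in particular $|V|>k$. If $\Delta_V$ has no members, (2) vanishes. Otherwise apply Theorem 1 to $\Delta_V$, with $\Theta$ equal to the first $2j$ elements of $\Lambda$. Exactly $|\Lambda|-2t$ marked indices exceed $a_{2t}$. On the event in (3), there is therefore a $t$ with
$$S_{a_{2t}}\ge|\Lambda|-2t-2(j-t)=|\Lambda|-2j>s/3.$$
Since $\chi\le2$ always, we conclude that
$$\mathbb E\chi(Z,U)\le2\,\mathbb P\big(|\Lambda|\le R-2s/3\big)+\mathbb P\big(\max_mS_m\ge s/3\big).$$
Now (6) and (7) prove (i).

(ii) Order the indices so that $\pi_i$ is nondecreasing, and let $K$ count the label changes. Then
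$$\mathbb EK=\sum_{i<L}\Big[\pi_i(1-\pi_i)+\pi_{i+1}(1-\pi_{i+1})+(\pi_{i+1}-\pi_i)^2\Big]\le R+1.$$
The changes at odd positions are independent, and so are those at even positions. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\lambda K/2}\le\exp\Big(\frac{R+1}{2}(e^\lambda-1)\Big)\qquad(\lambda>0).$$
The usual Poisson tail estimate gives $\mathbb P(K\ge R+1+s)\le\exp\big(-s^2/(4(R+1+s))\big)$. The points are separable whenever $K\le n$. $\square$

For fair labels, $R=L/2$ is Cover's threshold. In general, $R$ is twice the total variance of the labels when they are coded by $0$ and $1$.

**Corollary 1 (Logistic Regression).** *Consider independent binary responses and any design with $n$ covariates and an intercept, with the covariate vectors in general position. If $n\le R-3-s$, the logistic maximum likelihood estimate exists with probability at least $1-3e^{-s^2/(18R)}$.*

**Proof.** For a design of full rank, the estimate exists unless a nonzero affine function weakly separates the responses [3]. In general position, such a function vanishes on an affinely independent set of points. It can thus be perturbed to separate strictly. Apply Theorem 2(i). $\square$

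The threshold $R$ cannot be raised, even for correctly specified models. This follows from Theorem 2(ii), with covariates $\gamma_n(t_i)$ and distinct log-odds $t_i$.

We now turn to two datasets. Let $\mathcal X$ be a standard Borel space, such as a manifold or a space of images. Let $\mathcal D_X$ and $\mathcal D_Y$ be independent i.i.d. samples of sizes $N$ and $M$, with densities $p_X$ and $p_Y$ relative to a common measure $\nu$. An *embedding* is any measurable map $\Phi:\mathcal X\to\mathbb R^n$. It may depend on the distributions and sample sizes, but not on the samples. Define
$$\pi=\frac{Np_X}{Np_X+Mp_Y},\qquad H=\int2\pi(1-\pi)\,(Np_X+Mp_Y)\,d\nu.$$
This is the quantity in the abstract, and $H\le2\min(N,M)$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 3 (Minimal Embedding Dimension).** *Let $\epsilon\in(0,1)$.*

*(i) If $n\le(1-\epsilon)H$, then for every embedding $\Phi$ into $\mathbb R^n$, the sets $\Phi(\mathcal D_X)$ and $\Phi(\mathcal D_Y)$ are linearly separable with probability at most $Ce^{-c\epsilon^2H}$.*

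*(ii) If the distributions have no atoms and $n\ge(1+\epsilon)H$, there is a map $T:\mathcal X\to[0,1]$ such that $\Phi=\gamma_n\circ T$ separates the datasets with probability at least $1-Ce^{-c\epsilon^2H}$.*

*Consequently, for atomless distributions and fixed $\delta\in(0,1)$, the least dimension that permits separation with probability at least $1-\delta$ is $H+O(\sqrt H)$ as $H\to\infty$. The implied constant depends only on $\delta$.*

**Proof.** By enlarging $C$, we may assume that $\epsilon^2H\ge12$. Extend both samples to infinite i.i.d. sequences. Take their first $N'$ and $M'$ terms, where $N'$ and $M'$ are independent Poisson variables with means $\kappa N$ and $\kappa M$. We use $\kappa=1-\epsilon/4$ for (i) and $\kappa=1+\epsilon/4$ for (ii).

The pooled points $x_i$ form a Poisson process of intensity $\kappa(Np_X+Mp_Y)\,d\nu$. Given these points, their class labels are independent, with probabilities $\pi(x_i)$. The quantity $R$ of Theorem 2 is a Poisson sum of terms in $[0,1/2]$, with mean $\kappa H$. Chernoff's inequality and the bound $H\le2\min(N,M)$ show that, outside an event of probability $Ce^{-c\epsilon^2H}$, each of $N',M',R$ is within a factor $1\pm\epsilon/8$ of its mean.

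(i) Outside this event, $N'\le N$ and $M'\le M$. Separability of the datasets then implies separability of the Poisson samples. Also $(1-\epsilon/2)H\le R\le H$. Conditionally on any pooled points with $R$ in this range, Theorem 2(i) applies with $s=\epsilon H/4$. It bounds the conditional probability of separability by $3e^{-\epsilon^2H/288}$.

(ii) Fix a Borel injection $\iota:\mathcal X\to[0,1]$ and order $\mathcal X$ lexicographically by $(\pi,\iota)$. Let $T(x)$ be the normalized pooled measure of the points preceding $x$. Since this measure has no atoms, $T$ is uniformly distributed under it. The sample values of $T$ are thus almost surely distinct, and sorting by $T$ also sorts by $\pi$. Outside the exceptional event, $N'\ge N$, $M'\ge M$ and $R\le(1+\epsilon/2)H$. Apply Theorem 2(ii), conditionally on the pooled points, with $s=\epsilon H/4$.

The last assertion follows by taking $\epsilon$ to be a sufficiently large multiple of $H^{-1/2}$. $\square$

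Part (i) covers noisy embeddings as well. Independent noise can be included in the stimulus $x$, and this leaves $H$ unchanged.

In part (ii), suppose that $\mathcal X$ is a compact smooth manifold of dimension $d$. A smooth approximation of $T$ in probability preserves the order of the sample with probability arbitrarily close to one. Appending the $2d$ coordinates of a Whitney embedding then makes $\Phi$ a smooth embedding in the geometric sense.

The exponential bound also allows some training errors and some learning of the embedding.

**Corollary 2 (Learned Embeddings).** *Let $\mathcal F$ be a finite family of embeddings into $\mathbb R^n$, with $n\le(1-\epsilon)H$. Let $r\le\epsilon H/4$ be a nonnegative integer. The probability that some member of $\mathcal F$ separates all but $r$ samples is at most*
$$C\,|\mathcal F|\binom{N+M}{r}e^{-c\epsilon^2H}.$$

**Proof.** The derivatives of $H$ with respect to $N$ and $M$ lie in $[0,2]$. Removing $r$ specified samples therefore changes $H$ to some $H'\ge(1-\epsilon/2)H$, and $n\le(1-\epsilon/2)H'$. Apply Theorem 3(i) and a union bound. $\square$

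Thus an embedding fitted to the labelled data can separate it in dimension $(1-\epsilon)H$ only if it is selected from exponentially many candidates. The next theorem shows that no fitting is needed to reach $H$ asymptotically.

**Theorem 4 (A Universal Optimal Embedding).** *Fix any Borel injection $T:\mathcal X\to[0,1]$. Take any two atomless class distributions, and let $L=N+M\to\infty$ with $N/L\to a\in(0,1)$. Let $K$ be the least $n$ for which $\gamma_n\circ T$ separates the datasets. Then $H/L\to h$, and $K/L\to h$ in probability, where*
$$h=\int\frac{2a(1-a)\,p_Xp_Y}{ap_X+(1-a)p_Y}\,d\nu.$$

**Proof.** The first limit follows by dominated convergence. The number $K$ counts label changes in the order given by $T$. Inserting, deleting or relabelling one point changes it by at most $2$. We may therefore replace the datasets by $L$ labelled i.i.d. draws from the mixture with weights $a$ and $1-a$, since this alters $o(L)$ points in probability.

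As $T$ is injective, the conditional class probability is a Borel function $f(T)$, and $h=\mathbb E[2f(1-f)]$. Given $\tau>0$, choose a step function $\tilde f$ with values in $[0,1]$ and $\mathbb E|f-\tilde f|\le\tau$. Relabelling according to $\tilde f$ can be coupled so that it changes $K$ by at most $2\tau L$ in expectation.

Given the points, the new count has mean $\sum_i2\tilde f(T_i)(1-\tilde f(T_i))+O_\tau(1)$ and variance $O(L)$. After division by $L$, it converges in probability to $\mathbb E[2\tilde f(1-\tilde f)]$. This is within $2\tau$ of $h$. Let $\tau\to0$. $\square$

The number $h$ is the Cover–Hart expression for the asymptotic nearest-neighbor error [9]. The embeddings in Theorem 4 do not depend on the classes. Hence, for finitely many categories, they separate every pair in a dimension that is asymptotically the largest pairwise value of $H$. By Theorem 3, no embedding does better.

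## 4 Discussions and Perspectives

The total variance of an embedding can be changed at will by rescaling, without affecting separability. The variance that determines the minimal dimension is that of the labels given the stimuli. The resulting formula joins two theorems of Cover: linear separation costs one dimension for each expected error of the nearest-neighbor rule.

The result gives a precise form to the proposal in [29] that low intrinsic dimension favors separability, since a curve is optimal to leading order for every pair of classes. The advantage over a high-dimensional cloud can be unbounded. Suppose that the classes have the same distribution and that one has frequency $\eta$. Gaussian features need about $2\eta\log(1/\eta)$ dimensions per sample as $\eta\to0$, by the formula of [5]. The moment curve needs $2\eta(1-\eta)$.

Three questions remain open. First, the moment curve may give very small margins, and we do not know the minimal dimension when a margin is prescribed. Second, Corollary 2 does not give the exact dimension when a fixed fraction of errors is allowed. Third, we do not know how the threshold for natural embeddings, such as all polynomials of bounded degree on a $d$-dimensional manifold, grows with $d$.

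## Appendix A. A Crossing Identity in Characteristic Two

**Lemma 2.** *Let $\mathbb K$ be an infinite field of characteristic two. Let $(\theta_{ai})$ be a $2j\times L$ matrix over $\mathbb K$, with $j\ge2$, $L\ge2j$ and rows indexed by $\Theta$. Let $\omega$ be a linear functional on forms of degree $j$ that vanishes on $(\theta)$ in that degree. Then (4) holds for any points $z_1,\dots,z_L$ in general position in $\mathbb R^{2j-2}$.*

**Proof.** Write $Q(\omega)$ for the left side of (4).

*Step 1: $Q$ does not depend on the points.* This is van Kampen's invariance argument [17]. Any $2j$ of the points have a unique affine dependence up to scaling. A pair $\{F,F'\}$ crosses exactly when it is the sign partition of this dependence.

Move the configuration along a generic path. General position fails at finitely many times. At each of them a single $(2j-1)$-set becomes dependent, with a sign partition $F\cup E$ that uses all its points, and its determinant changes sign. By Cramer's rule, each $i\notin F\cup E$ then changes sides in the partition of $F\cup E\cup\{i\}$, and nothing else changes.

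Crossings are therefore affected only when $|F|=j$ and $|E|=j-1$, up to exchanging the two names. In that case every pair $\{F,E\cup\{i\}\}$ changes status, and $Q(\omega)$ changes by
$$\omega(\xi^F)\ \omega\Big(\xi^E\sum_{i=1}^L\det\big[\theta_{F\cup E}\ \big|\ \theta_{\{i\}}\big]\,\xi_i\Big).$$
The terms with $i\in F\cup E$ may be included because they have a repeated column. Expansion along the last column shows that the inner sum is a combination of the $\theta_a$. So the change is zero.

We may thus place the points in order on the moment curve. There, $F$ and $F'$ cross exactly when they alternate.

*Step 2: $Q$ is additive.* For $\lambda\in\ker\theta$, let $\omega_\lambda$ be evaluation at $\lambda$. Since $\mathbb K$ is infinite, a form that vanishes on $\ker\theta$ belongs to $(\theta)$. Hence the $\omega_\lambda$ span the admissible functionals. It suffices to show that the polar bilinear form of $Q$ vanishes at each pair $(\omega_\lambda,\omega_\mu)$.

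Work in the commutative ring $\mathbb K[e_a:a\in\Theta]/(e_a^2:a\in\Theta)$, and put $t_i=\sum_a\theta_{ai}e_a$. Every linear form in this ring has square zero. Also $\sum_i\lambda_it_i=0$. Since permanents and determinants agree in characteristic two,
$$t^S=\det\theta_S\prod_ae_a\qquad(|S|=2j).$$
The polar form is therefore the coefficient of $\prod_ae_a$ in
$$\sum_{|F'|=j}\mu^{F'}t^{F'}\sum_{F\text{ alternating with }F'}\lambda^Ft^F.$$

Fix $F'$. Let $b_0,\dots,b_j$ be the sums of $\lambda_it_i$ over the $j+1$ intervals, possibly empty, into which $F'$ cuts its complement. The inner sum equals
$$(b_0+b_j)\,b_1\cdots b_{j-1}=(b_0+\dots+b_j)\,b_1\cdots b_{j-1}=\Big(\sum_{i\in F'}\lambda_it_i\Big)b_1\cdots b_{j-1}.$$
This is annihilated by $t^{F'}$, so the polar form vanishes.

Both sides of (4) are now additive and homogeneous of degree two in $\omega$. It remains to compare them at $\omega_\lambda$.

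*Step 3: evaluation.* For any map $\varphi:\Theta\to\{1,\dots,L\}$, put $c(\varphi)=\prod_a\theta_{a\varphi(a)}\lambda_{\varphi(a)}$. Each $2j$-set has exactly one alternating partition, so
$$Q(\omega_\lambda)=\sum_{|S|=2j}\lambda^S\det\theta_S=\sum_{\varphi\text{ injective}}c(\varphi).$$

Consider the group of permutations $\sigma$ of $\Theta$ with $\varphi\circ\sigma=\varphi$. Its order is odd exactly when $\varphi$ is injective. Pairing each element with its inverse shows that the number of solutions of $\sigma^2=\mathrm{id}$ in this group has the same parity as its order. Thus
$$Q(\omega_\lambda)=\sum_{\sigma^2=\mathrm{id}}\ \sum_{\varphi\circ\sigma=\varphi}c(\varphi).$$

If $\sigma$ fixes some $a$, the inner sum has the factor $\sum_i\theta_{ai}\lambda_i=0$. Only perfect matchings $\sigma$ remain. If $\varphi$ has an odd fiber, no perfect matching preserves it. If $\varphi$ is even, the number of such matchings is $\prod_i(|\varphi^{-1}(i)|-1)!!$, which is odd. Hence
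$$Q(\omega_\lambda)=\sum_{\varphi\text{ even}}c(\varphi)=\sum_{\varphi\text{ even}}\omega_\lambda(\xi^{\varphi/2})^2\prod_{a\in\Theta}\theta_{a\varphi(a)},$$
which is (4). $\square$
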